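# Sharp limits for estimating a sparse block model from weak initial labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-likelihood methods fit a block model by refining an initial labeling of the nodes. Amini, Chen, Bickel and Levina proved consistency of the refined labels for growing degrees, and conjectured that less is needed if only the parameters are wanted. We determine how much less, for the symmetric two-community model with bounded degree and signal-to-noise ratio $\tau^2<1$, where the graph alone does not allow consistent estimation. If the initial labels are independent noisy copies of the true ones with correlation $\delta$, the parameters can be estimated consistently if and only if $n\delta^4\to\infty$. Throughout the range $n^{-1/4}\ll\delta\ll1$, where no method recovers the labels better than chance, we find the exact local minimax risk. Estimators based on one round of block sums attain the optimal rate, and their best possible efficiency is $(1-\tau^2)^3/(1+\tau^2)$. The lower bounds rest on a general inequality for Fisher information in latent variable models. If the initial labeling may depend on the graph, no fixed overlap $\delta<1$ guarantees consistency for all $\tau<1$.

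## 1. Introduction

Network data often come with rough information about community membership, from a survey, a covariate or an earlier analysis. Such information may be too weak to classify any node and still reveal how strongly the network is divided. This paper asks how weak it can be.

We work with the stochastic block model [13] with two symmetric communities. The labels $c_1,\dots,c_n\in\{\pm1\}$ are independent and uniform. Given the labels, the edge variables $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli with mean $2a/n$ within communities and $2b/n$ between them, for constants $a>b>0$. Equivalently,

$$
\mathbb E[A_{ij}\mid c]=\frac dn(1+\theta c_ic_j),\qquad d=a+b,\qquad \theta=\frac{a-b}{a+b}. \tag{1}
$$

The average degree estimates $d$, so the parameter of interest is $\tau=\theta\sqrt d=(a-b)/\sqrt{a+b}$.

The pseudo-likelihood method of Amini, Chen, Bickel and Levina [1] starts from an initial labeling $e$. It compresses each row of $A$ into block sums, which count the neighbors carrying each initial label, and fits a mixture model to these sums. Their theory shows that one step gives consistent labels as $\tau\to\infty$, under some further conditions, uniformly over initial labelings with a given overlap with the truth. Later refinement methods attain the optimal misclassification exponent [10, 16]. In their discussion, the authors of [1] conjecture that weaker assumptions suffice for estimating the parameters, and their Remark 3 raises the question of asymptotic normality.

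Without an initial labeling, parameter estimation is well studied. Likelihood and variational estimators are asymptotically normal when the degree grows faster than $\log n$ [4]. Moment estimators are treated in [3], and the loss of accuracy for similar communities in [6]. At bounded degree there is a transition at the Kesten–Stigum threshold $\tau=1$, predicted in [8]. Above it, the labels can be estimated better than chance [18, 21], and cycle counts estimate $\tau$ consistently [20]. Below it, the model is contiguous to an Erdős–Rényi graph and $\tau$ cannot be estimated [20]. So $\tau<1$ is the range where an initial labeling is indispensable.

Work on block models with noisy or partly revealed labels has concentrated on recovering the remaining labels [5, 14, 22]. The closest work on parameters that we know of is by Kumar, Langton and Gatterbauer [15], who estimate connection probabilities from nonbacktracking paths between a few labeled nodes. Our estimators use the same idea. We are not aware of earlier matching lower bounds for this problem.

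Our main contribution is a sharp answer for $\tau<1$ when the initial labels carry independent noise. The critical overlap is $n^{-1/4}$, and above it, for vanishing overlap, we obtain the exact constant in the minimax risk. We also obtain the exact price of block compression. The difficulty lies in the lower bounds: once $n\delta^4\to\infty$, the model is no longer contiguous to the null model, and the likelihood is a sum over exponentially many labelings that remain plausible. We bound the Fisher information by the derivative of a leave-one-out quantity that involves only posterior correlations of one or two nodes. Finally, we show that the uniformity over initial labelings in [1] cannot be carried over to parameter estimation at bounded degree.

Section 2 describes the estimators and Section 3 states the results. The proofs are in Section 4, and Section 5 discusses open questions. The Appendix contains a moment bound for local statistics.

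## 2. Estimators

Except in Theorem 3, the initial labels $e_i\in\{\pm1\}$ are independent of each other and of $A$ given $c$, with

$$
\mathbb P(e_i=c_i\mid c)=\frac{1+\delta}2,\qquad \delta=\delta_n\in[0,1]. \tag{2}
$$

In the notation of [1], the expected fraction of matched labels is $\gamma=(1+\delta)/2$. We write $\rho=\delta^2$.

### 2.1. Block sums

Let $b_{i1}$ and $b_{i2}$ be the numbers of neighbors of $i$ with initial label $+1$ and $-1$. Let $\mathcal B$ be the $\sigma$-field generated by $(e_i,b_{i1},b_{i2})_{i\le n}$. A *block-sum estimator* is a $\mathcal B$-measurable estimator. Every mixture fit to one round of block sums is of this kind. Two natural statistics are

$$
P_1=\frac12\sum_i e_i(b_{i1}-b_{i2}),\qquad P_2=\frac12\sum_i\big[(b_{i1}-b_{i2})^2-(b_{i1}+b_{i2})\big].
$$

They sum $e_ue_v$ over the endpoints of paths of length one and two.

### 2.2. Longer paths

Let $A^{(k)}_{uv}$ be the number of self-avoiding paths of length $k$ from $u$ to $v$, with $A^{(0)}$ the identity matrix. For $k\ge1$ put

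$$
P_k=\sum_{u<v}A^{(k)}_{uv}e_ue_v,\qquad T_k=\frac{2P_k}{n\,d^{k/2}}.
$$

We will see that $T_k$ has mean close to $\rho\tau^k$ and standard deviation of order $n^{-1/2}$. Define $\hat T_k$ by replacing $d$ with the average degree $\hat d$. For fixed $L\ge2$, let $\hat\tau_L$ be the value of $t$ in a minimizer of

$$
\sum_{k=1}^L\big(\hat T_k-z\,t^{k-1}\big)^2,\qquad z\in\mathbb R,\ t\in[0,1], \tag{3}
$$

with $\hat\tau_L=0$ for the empty graph. This estimator uses neither $d$ nor $\delta$, and the path sums take expected time $O(n)$ to compute. The choice $L=2$ gives a block-sum estimator. The estimates of $a$ and $b$ are $(\hat d\pm\hat\tau_L\hat d^{1/2})/2$.

## 3. Consistency and efficiency results

Throughout, $d>0$ is fixed and $0<\tau<\min(1,\sqrt d)$. The bound $\tau<\sqrt d$ only says that $b>0$.

**Theorem 1 (Rate).** *Assume (1) and (2), and let $\mathcal T\subset(0,\min(1,\sqrt d))$ be a closed interval of positive length. There are $C_1,C_2>0$ such that, for all large $n$ and all $\delta\in[0,1]$,*

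$$
\frac{C_1}{1+n\delta^4}\le\inf_{\hat\tau}\sup_{\tau\in\mathcal T}\mathbb E(\hat\tau-\tau)^2\le\frac{C_2}{1+n\delta^4}.
$$

*The lower bound holds even if $d$ and $\delta$ are known, and $\hat\tau_2$ attains the upper bound. An estimator consistent at every $\tau\in\mathcal T$ exists if and only if $n\delta_n^4\to\infty$.*

**Remark 1.** Lemma 2(a) below implies that every estimator $\hat c\in\{\pm1\}^n$ of the labels satisfies $\mathbb E(n^{-1}\sum_i\hat c_ic_i)^2\le C(\delta^2+n^{-1/2})$. So for $n^{-1/4}\ll\delta\ll1$ the parameters can be estimated consistently while the mismatch ratio of every method tends to $1/2$. This confirms the conjecture of [1] in a strong form, and the lower bound shows where it ends.

We next identify the constants, under the following assumption of weak initial labels:

**(W)** $\delta_n\to0$ and $n\delta_n^4\to\infty$.

Define

$$
\Gamma_L=\sum_{k=1}^L\tau^{2k}\begin{pmatrix}k^2&k\\k&1\end{pmatrix},\qquad V_L=2\tau^2(\Gamma_L^{-1})_{11},\qquad 2\le L\le\infty .
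$$

Summing the series gives

$$
V_2=\frac{2(1+\tau^2)}{\tau^2},\qquad V_\infty=\lim_{L\to\infty}V_L=\frac{2(1-\tau^2)^3}{\tau^2}.
$$

The normalized local minimax risk is

$$
\mathcal R_n(\varepsilon)=\inf_{\hat\tau}\ \sup_{|\tau'-\tau|\le\varepsilon,\ |\delta'/\delta_n-1|\le\varepsilon}\ n\delta_n^4\,\mathbb E_{\tau',\delta'}(\hat\tau-\tau')^2 .
$$

Let $\mathcal R_n^{\mathcal B}(\varepsilon)$ be the same quantity with the infimum restricted to block-sum estimators.

**Theorem 2 (Efficiency).** *Assume (1), (2) and (W), with $0<\tau<\min(1,\sqrt d)$.*

*(a) For each fixed $L\ge2$, $\sqrt n\,\delta_n^2(\hat\tau_L-\tau)$ converges to $N(0,V_L)$ in distribution, with convergence of second moments.*

*(b) As $n\to\infty$ and then $\varepsilon\to0$,*

$$
\mathcal R_n(\varepsilon)\to\frac{2(1-\tau^2)^3}{\tau^2},\qquad \mathcal R_n^{\mathcal B}(\varepsilon)\to\frac{2(1+\tau^2)}{\tau^2},
$$

*where the inner limit may be taken as either $\liminf$ or $\limsup$.*

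**Remark 2.** The best block-sum estimator therefore has efficiency $(1-\tau^2)^3/(1+\tau^2)$. This equals $1/12$ at $\tau^2=1/2$ and tends to zero at the threshold. The restriction concerns a single compression of the graph. Procedures that recompute the block sums are subject only to the first limit in (b).

The guarantees in [1] also cover initial labelings that depend on the graph. For such labelings the conclusion is reversed.

**Theorem 3 (Dependent initial labels).** *Assume (1), fix $\delta\in(0,1)$, and suppose $\tau<1-\delta$. There is a random labeling $e$, depending on $(c,A)$ and the parameters, such that:*

*(i) $n^{-1}\sum_ie_ic_i\ge\delta$ always;*

*(ii) the total variation distance between the laws of $(A,e)$ and $(A,U)$ tends to zero, where $U$ is uniform on $\{\pm1\}^n$ and independent of $A$.*

*Consequently, on any interval of values $\tau<1-\delta$, no estimator is consistent under all initial labelings satisfying (i).*

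**Remark 3.** For example, when $\tau<0.1$, a labeling can be $95\%$ correct and yet be asymptotically indistinguishable from coin tosses made without looking at the graph. Independent labels that are correct on a fraction $1/2+n^{-1/5}$ of the nodes are more useful for estimating $\tau$.

## 4. Proofs of the results

Constants $C$ and error terms are uniform when $(d,\tau)$ ranges over a compact subset of the parameter region. In particular, every argument allows the parameters to be convergent sequences. We write $\|\cdot\|_q$ for the $L^q$ norm.

### 4.1. An inequality for Fisher information

Let $c$ be a latent variable. Given $c$, let $Z$ and $Y_x$, $x\in\mathcal X$, be independent. The index set and all ranges are finite. The law of $(c,Z)$ does not depend on a scalar parameter $\eta$, while $Y_x$ has a positive mass function $f_x(\cdot\mid c)$ that is smooth in $\eta$. For $B\subset\mathcal X\setminus\{x\}$, put

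$$
\ell_x=\partial_\eta\log f_x(Y_x\mid c),\qquad u_x(B)=\mathbb E[\ell_x\mid Z,Y_B,Y_x].
$$

Let $S_t$ contain each index independently with probability $t$. Write $I(t)$ for the Fisher information in $(Z,S_t,Y_{S_t})$, and define

$$
J(t)=t\sum_x\mathbb E\big[u_x(S_t\setminus\{x\})^2\big].
$$

**Lemma 1.** *Suppose $\chi^2(f_x(\cdot\mid c)\,\|\,f_x(\cdot\mid c'))\le\kappa$ for all $x,c,c'$. Then, for $0<t<1$,*

$$
I(t)\le tJ'(t)+\frac{\kappa t}{1-t}J(t). \tag{4}
$$

*Consequently, for $0<t_1<t_2<1$,*

$$
I(t_1)\log\frac{t_2}{t_1}\le J(t_2)-J(t_1)+\frac{\kappa}{1-t_2}J(t_2). \tag{5}
$$

The proof is in the spirit of the Efron–Stein inequality [9]. Differentiating in the amount of data is familiar from identities linking information and estimation [12].

*Proof.* The score is $\sum_{x\in S_t}u_x(S_t\setminus\{x\})$. Fix $x\ne y$ and a set $B$ containing neither, and put

$$
U=u_x(B\cup\{y\}),\quad U_0=u_x(B),\quad V=u_y(B\cup\{x\}),\quad V_0=u_y(B).
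$$

The variable $\ell_x$ has mean zero given $c$ and all other observations. Hence $\mathbb E[UV_0]=0$, and likewise $\mathbb E[U_0V]=0$. Since $U_0$ and $V_0$ are conditional expectations of $U$ and $V$,

$$
\begin{aligned}
\mathbb E[UV]&=\mathbb E[(U-U_0)(V-V_0)]-\mathbb E[U_0V_0]\\
&\le\tfrac12\mathbb E[U^2-U_0^2]+\tfrac12\mathbb E[V^2-V_0^2]-\mathbb E[U_0V_0].
\end{aligned}
$$

Now take $B=S_t\setminus\{x,y\}$, and let $g_x(t)=\mathbb E[u_x(S_t\setminus\{x\})^2]$. Differentiating the product measure of $S_t$ gives $g_x'(t)=\sum_{y\ne x}\mathbb E[U^2-U_0^2]\ge0$. Expanding the square of the score, we obtain

$$
I(t)\le t\sum_xg_x+t^2\sum_xg_x'-t^2\sum_{x\ne y}\mathbb E[U_0V_0].
$$

The first two terms add up to $tJ'(t)$.

For the last term, let $a_x(B)=\mathbb E[u_x(B)\mid c,Z,Y_B]$. Conditional independence of $Y_x$ and $Y_y$ gives $\mathbb E[U_0V_0]=\mathbb E[a_x(B)a_y(B)]$. Completing a square,

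$$
\sum_{x\ne y}\mathbb E[U_0V_0]=\frac1{(1-t)^2}\,\mathbb E\sum_{\substack{x\ne y\\ x,y\notin S_t}}a_x(S_t)a_y(S_t)\ge-\frac1{1-t}\sum_x\mathbb E\big[a_x(S_t\setminus\{x\})^2\big].
$$

Let $\bar f$ be the law of $Y_x$ given $(Z,Y_B)$. Under $\bar f$, the variable $u_x(B)$ has mean zero, and $\chi^2(f_x(\cdot\mid c)\|\bar f)\le\kappa$ by convexity. Cauchy–Schwarz gives $a_x(B)^2\le\kappa\,\mathbb E[u_x(B)^2\mid Z,Y_B]$, which proves (4).

Further subsampling does not depend on $\eta$, so $I$ is nondecreasing. So is $J$, as $g_x'\ge0$. Dividing (4) by $t$ and integrating gives (5). ∎

### 4.2. Posterior correlations

To apply Lemma 1 we need a *thinned model*. Generate $(A,e)$ with parameters $(\bar d,\theta,\bar\delta)$. Observe each $A_{ij}$ with probability $t$ and each $e_i$ with probability $t'$, independently, together with the pattern of observations. In this subsection,

$$
d=t\bar d,\qquad\tau^2=d\theta^2<1,\qquad\rho=t'\bar\delta^2,\qquad\omega=\rho+n^{-1/2}.
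$$

The original model is the case $t=t'=1$.

Let $\langle\cdot\rangle$ denote expectation over independent posterior samples $c,c'$. Put

$$
s_i=c_ic_i',\qquad R=\frac1n\sum_is_i,\qquad m_i=\langle c_i\rangle,\qquad m_{ij}=\langle c_ic_j\rangle .
$$

By exchangeability, $\mathbb E\langle R\rangle=\mathbb Em_1^2$ and $\mathbb E\langle R^2\rangle=\frac1n+\frac{n-1}n\mathbb Em_{12}^2$.

**Lemma 2.** *(a) For large $n$, $\mathbb E\langle R^4\rangle\le C\omega^4$. In particular, $\mathbb Em_1^2\le C\omega$ and $\mathbb Em_{12}^2\le C\omega^2$.*

*(b) If $t'\ge1/2$, $\rho\to0$ and $n\rho^2\to\infty$, then*

$$
\mathbb Em_1^2\sim\frac{\rho}{1-\tau^2},\qquad\mathbb Em_{12}^2\sim\frac{\rho^2}{(1-\tau^2)^2},\qquad\mathbb E|m_{12}|^3=o(\rho^2).
$$

Part (a) uses the second moment method, as in [2, 20]. Part (b) uses a cavity step of the kind developed in [24].

*Proof of (a).* Let $\mathbb Q$ be the law of the data when $\theta=\bar\delta=0$, and let $W(c)$ be the likelihood ratio to $\mathbb Q$ given $c$. With $\bar p=\bar d/n$ and $\lambda=t\theta^2\bar p/(1-\bar p)$, independence gives

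$$
\mathbb E_{\mathbb Q}[W(c)W(c')]=\prod_i(1+\rho s_i)\prod_{i<j}(1+\lambda s_is_j)\le\exp\big(n\rho R+\lambda n^2R^2/2\big). \tag{6}
$$

Since $n\lambda=\tau^2+O(1/n)$, we can fix $\zeta>0$ with $n\lambda\le1-3\zeta$.

Let $D_0$ be the average of $W(c)$ over $c$, and let $\psi=1\{|R|>r\}$ with $r\ge\rho/\zeta$. On this event the exponent in (6) is at most $(1-\zeta)nR^2/2$. Writing $\mathbb E_s$ for the average over uniform signs $s_i$,

$$
(\mathbb E\langle\psi\rangle)^2\le\mathbb E_{\mathbb Q}[D_0^2\langle\psi\rangle]\le\mathbb E_s\big[\psi\,e^{(1-\zeta)nR^2/2}\big]\le(2/\zeta)^{1/2}e^{-\zeta nr^2/4}.
$$

The last step uses the sub-Gaussian bound $\mathbb E_se^{\beta nR^2/2}\le(1-\beta)^{-1/2}$ with $\beta=1-\zeta/2$. Integrating the tail proves (a).

Remark 1 follows, because the mean squared overlap of any $\hat c$ is at most $n^{-2}\sum_{i,j}\mathbb E|m_{ij}|\le(\mathbb E\langle R^2\rangle)^{1/2}$.

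*Proof of (b), upper bounds.* Let $\langle\cdot\rangle_-$ be the posterior given the data that do not involve node $n$, and put $R_-=n^{-1}\sum_{j<n}s_j$. Under $\langle\cdot\rangle_-$, the sign $s_n$ is uniform and independent of the others, and part (a) applies to $R_-$. By Jensen's inequality,

$$
\mathbb E\langle R_-\rangle_-\le\mathbb Em_1^2,\qquad\mathbb E\langle R_-^2\rangle_-\le\mathbb Em_{12}^2+1/n. \tag{7}
$$

Let $W_n(c)$ be the likelihood ratio of the data that involve node $n$. Given the other data, these have density $D=\langle W_n\rangle_-$ with respect to $\mathbb Q$. As in (6), $\mathbb E_{\mathbb Q}[W_n(c)W_n(c')]$ equals

$$
G=(1+\rho s_n)\prod_{j<n}(1+\lambda s_ns_j)=1+s_n(\rho+\tau^2R_-)+O(\rho^2+R_-^2+1/n).
$$

Therefore

$$
\mathbb E(1-D)_+^2\le\mathbb E\,\mathbb E_{\mathbb Q}(1-D)^2=\mathbb E\langle G\rangle_--1\le C\omega^2 .
$$

For a function $\psi$ of $(c,c')$, Bayes' formula gives $\langle\psi\rangle=D^{-2}\langle\psi W_n(c)W_n(c')\rangle_-$. Hence $\mathbb E[\langle\psi\rangle D]=\mathbb E\langle\psi G\rangle_-$. If $X=\langle\psi\rangle$ is nonnegative, it follows that

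$$
\mathbb EX\le\mathbb E\langle\psi G\rangle_-+C\omega\|X\|_2. \tag{8}
$$

First take $\psi=s_n$. Then $X=m_n^2$ and $\|X\|_2\le C\omega^{1/2}$, so (7) and (8) give

$$
(1-\tau^2)\,\mathbb Em_1^2\le\rho+C\omega^{3/2}.
$$

Next take $\psi=s_nR_-$, so that $X=n^{-1}\sum_{j<n}m_{nj}^2$. Part (a) gives $\|X\|_1\le C\omega^2$. It also gives $\|X\|_4\le C\omega$, since $X\le\langle|R|\rangle+1/n$. Thus $\|X\|_2\le\|X\|_1^{1/3}\|X\|_4^{2/3}\le C\omega^{4/3}$, and

$$
(1-\tau^2)\,\mathbb Em_{12}^2\le\rho\,\mathbb Em_1^2+C\omega^{7/3}+C/n .
$$

Since $\omega\sim\rho$ and $1/n=o(\rho^2)$, both upper bounds follow.

*Proof of (b), lower bounds and third moment.* The observed edges form a block model with parameters $(d,\theta)$. Let $A^{(k)}$ count its paths. Put $\tilde e_i=e_i/\sqrt{t'}$ if $e_i$ is observed and $\tilde e_i=0$ otherwise, so that $\mathbb E[\tilde e_i\mid c]=\sqrt\rho\,c_i$ and $\mathbb E[\tilde e_i^2\mid c]=1$. For fixed $L$, define

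$$
\Lambda_i=\sum_{k=0}^L\theta^k\sum_vA^{(k)}_{iv}\tilde e_v,\qquad\nu_L=\sum_{k=0}^L\tau^{2k}.
$$

By Lemma 4 in the Appendix, $\mathbb E[c_1\Lambda_1]=\sqrt\rho\,(\nu_L+o(1))$ and $\mathbb E\Lambda_1^2=\nu_L+o(1)$. The same lemma, applied to $c_i\Lambda_i$ and to $\Lambda_i^2$, gives

$$
\mathbb E[c_1c_2\Lambda_1\Lambda_2]=\rho\,(\nu_L^2+o(1)),\qquad\mathbb E[\Lambda_1^2\Lambda_2^2]=\nu_L^2+o(1).
$$

Consequently,

$$
\begin{aligned}
\mathbb E(m_1-\sqrt\rho\,\Lambda_1)^2&=\mathbb Em_1^2-\rho\,(\nu_L+o(1)),\\
\mathbb E(m_{12}-\rho\Lambda_1\Lambda_2)^2&=\mathbb Em_{12}^2-\rho^2(\nu_L^2+o(1)).
\end{aligned}
$$

The left sides are nonnegative and $\nu_L\to(1-\tau^2)^{-1}$, which proves the lower bounds.

Finally, $|m|^3\le4(m-y)^2+8|y|^3$ for $|m|\le1$ and all real $y$. Taking $y=\rho\Lambda_1\Lambda_2$ gives

$$
\limsup_n\rho^{-2}\,\mathbb E|m_{12}|^3\le4\big[(1-\tau^2)^{-2}-\nu_L^2\big].
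$$

Let $L\to\infty$. ∎

### 4.3. Path statistics

We return to the original model. Let $\Delta$ be its maximum degree.

**Lemma 3.** *Fix $k,L\ge1$ and $q\ge2$.*

*(a) $\mathbb ET_k=\rho\tau^k\prod_{j=1}^k(1-j/n)$ and $\|T_k-\mathbb ET_k\|_q\le Cn^{-1/2}$.*

*(b) If $\delta\to0$, then $\sqrt{n/2}\,(T_k-\mathbb ET_k)_{k\le L}$ converges to a standard normal vector, with convergence of second moments.*

*(c) Under (W), if $k\ge3$, then $\|\mathbb E[T_k\mid\mathcal B]-\mathbb ET_k\|_2=o(n^{-1/2})$.*

*Proof.* Part (a) follows from Lemma 4, since $2P_k=\sum_ie_i(A^{(k)}e)_i$.

For (b), write $e_i=\delta c_i+\xi_i$. Given $(c,A)$, the $\xi_i$ are independent, bounded and centered, with variance $1-\rho$. We have

$$
P_k=\rho\sum_{u<v}A^{(k)}_{uv}c_uc_v+\delta\sum_v(A^{(k)}c)_v\,\xi_v+\sum_{u<v}A^{(k)}_{uv}\xi_u\xi_v .
$$

The first two terms have variances $O(\rho^2n)$ and $O(\rho n)$ by Lemma 4. For path lengths $k$ and $l$, the last terms have conditional covariance

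$$
(1-\rho)^2\sum_{u<v}A^{(k)}_{uv}A^{(l)}_{uv}=\frac n2\big(d^k1\{k=l\}+o_P(1)\big).
$$

A quadratic form with zero diagonal in bounded independent centered variables, with variances bounded below, is asymptotically normal if the squared operator norm of its matrix is negligible compared with its variance [7]. Here $\|A^{(k)}\|_{\rm op}\le\Delta^k$, and $\Delta\le\log n$ with probability tending to one. Applying this result conditionally to linear combinations proves normality. Second moments converge by (a) with $q=4$.

For (c) we use a switching argument. Give node $i$ the type $(c_i,e_i)$, and give an oriented edge the ordered pair of types of its endpoints. Let $\mathcal B'\supset\mathcal B$ record the type of each node and its number of neighbors of each type. Given $\mathcal B'$, the graph is uniform among the graphs with these counts.

For an oriented edge $xy$, let $h_{xy}$ be the sum of $e_u$ over the neighbors $u\ne y$ of $x$. Let $h'_{xy}$ be the sum of the initial labels at the far ends of all paths of length $k-2$ that start at $y$ and avoid this edge. Call an error *negligible* if its $L^2$ norm is at most a power of $\log n$. The number $\Xi$ of cycles of length at most $k+1$ has bounded moments, and $\|\Delta\|_q=O(\log n)$. So anything bounded by $C(1+\Xi)\Delta^C$ is negligible. In particular, $2P_k=\sum_{xy}h_{xy}h'_{xy}$ up to a negligible error.

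Fix an edge type. Let $N$ be the number of oriented edges of that type, and let $H$ and $H'$ be the sums of $h$ and $h'$ over them. For an ordered pair $(xy,zw)$ of such edges, put $F=(h_{xy}-h_{zw})(h'_{xy}-h'_{zw})$. Summing over all pairs,

$$
\sum F=2N\sum_{xy}h_{xy}h'_{xy}-2HH'. \tag{9}
$$

Call a pair *good* if its four endpoints are at mutual distances greater than $k$ after both edges are deleted. Replacing a good pair by $(xw,zy)$ is an involution on graphs with a marked good pair. It preserves $\mathcal B'$ and changes the sign of $F$. So the sum of $F$ over good pairs has conditional mean zero given $\mathcal B'$.

There are at most $CN(\Xi+\Delta^{k+2})$ other pairs, and $|F|\le4\Delta^{k-1}$. We divide (9) by $2N$, which is $\mathcal B'$-measurable, and sum over types. Up to a negligible error,

$$
\mathbb E[2P_k\mid\mathcal B']=\sum_{\text{types}}\mathbb E[HH'/N\mid\mathcal B'],\qquad 0/0:=0 .
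$$

We have $\mathbb EN\asymp n$. Also $\mathbb EH$ and $\mathbb EH'$ are $O(\delta n)$. Indeed, each summand is the initial label of a node other than $x$ and $y$, except for terms from short cycles, which contribute $O(1)$. By Lemma 4, $N$, $H$ and $H'$ deviate from their means by $O(\sqrt n)$ in every $L^q$. On the event $N\ge\mathbb EN/2$,

$$
\begin{aligned}
\Big|\frac{HH'}N-\frac{\mathbb EH\,\mathbb EH'}{\mathbb EN}\Big|\le{}&\frac Cn|H-\mathbb EH||H'-\mathbb EH'|\\
&+C\delta\big(|H-\mathbb EH|+|H'-\mathbb EH'|+|N-\mathbb EN|\big).
\end{aligned}
$$

The complementary event has probability smaller than any power of $1/n$, and $|HH'/N|\le n^{k+1}$. Thus $HH'/N$ is within $O(1+\delta\sqrt n)=o(\sqrt n)$ of a constant in $L^2$. Conditioning further on $\mathcal B$ proves (c). ∎

### 4.4. The Fisher information

Let $\mathcal I$ be the Fisher information matrix of $(A,e)$ for $(\log\tau,\log\rho)$, with $d$ fixed. Let $\mathcal I^{\mathcal B}$ be that of the initial labels and block sums.

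**Proposition 1.** *For all $\delta$ and large $n$, $\mathcal I_{11}\le C(1+n\rho^2)$. Under (W), for every $v\in\mathbb R^2$,*

$$
\mathcal I=\frac{n\rho^2}2\big(\Gamma_\infty+o(1)\big),\qquad v^T\mathcal I^{\mathcal B}v\le\frac{n\rho^2}2\big(v^T\Gamma_2v+o(1)\big).
$$

*Proof.* Fix a small $\varepsilon>0$, and put $t_1=1-2\varepsilon$ and $t_2=1-\varepsilon$.

*Step 1: the entry $\mathcal I_{11}$.* Apply Lemma 1 with $\eta=\log\theta$ and $Z=e$. The $Y_x$ are the edge variables of a graph with degree parameter $\bar d=d/t_1$, so $\kappa=O(1/n)$. At $t=t_1$, replacing unobserved entries by zero produces the original data. Hence $\mathcal I_{11}\le I(t_1)$.

The thinned model has signal-to-noise ratio $\tau_t^2=\tau^2t/t_1$, which is below one for $t\le t_2$ if $\varepsilon$ is small. Let $m$ be the posterior mean of $c_1c_2$ in this model when $A_{12}$ is withheld. The predictive probability of that edge is $\bar p(1+\theta m)$, and the posterior mean of the derivative of its probability is $\bar p\theta m$. Therefore

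$$
J(t)=\big(1+O(1/n)\big)\,\frac{n\tau_t^2}2\;\mathbb E\frac{m^2}{1+\theta m}.
$$

Jensen's inequality and Lemma 2(a) give $J(t_2)\le Cn\omega^2$. Then (5) proves the first claim.

Observing $A_{12}$ increases $\mathbb Em^2$ by $O(1/n)$, and $\mathbb E|m|^3\le\mathbb E|m_{12}|^3$. So under (W), Lemma 2(b) gives

$$
J(t)\sim\frac{n\rho^2}2\cdot\frac{\tau_t^2}{(1-\tau_t^2)^2}.
$$

Insert this in (5), let $n\to\infty$, and then let $\varepsilon\to0$:

$$
\limsup_n\frac{2\mathcal I_{11}}{n\rho^2}\le\Big[x\frac{d}{dx}\frac x{(1-x)^2}\Big]_{x=\tau^2}=\frac{\tau^2(1+\tau^2)}{(1-\tau^2)^3}=(\Gamma_\infty)_{11}.
$$

*Step 2: the entry $\mathcal I_{22}$.* Now take $\eta=\log\rho$ and $Z=A$. The $Y_x$ are initial labels with correlation $\bar\delta=\delta/t_1$, so $\kappa=O(\rho)$. At $t=t_1$, replacing unobserved labels by fair coins produces the original data. Hence $\mathcal I_{22}\le I(t_1)$.

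Put $\rho_t=t\bar\delta^2$, and let $m$ be the posterior mean of $c_1$ when $e_1$ is withheld. Bayes' formula gives

$$
J(t)=\frac{n\rho_t}4\,\mathbb E\frac{m^2}{1-\bar\delta^2m^2},\qquad\mathbb Em_1^2=\mathbb Em^2+\rho_t\,\mathbb E\frac{(1-m^2)^2}{1-\bar\delta^2m^2}.
$$

By Lemma 2(b), $\mathbb Em^2\sim\rho_t\tau^2/(1-\tau^2)$. So $J(t)\sim n\rho_t^2\tau^2/(4(1-\tau^2))$, and (5) yields

$$
\limsup_n\frac{2\mathcal I_{22}}{n\rho^2}\le\frac{\tau^2}{1-\tau^2}=(\Gamma_\infty)_{22}.
$$

*Step 3: the whole matrix.* Let $S_v$ be the score in direction $v$, and put

$$
F_L=\frac{n\rho}2\sum_{k=1}^L\tau^k(kv_1+v_2)(T_k-\mathbb ET_k).
$$

The covariance $\mathbb E[S_vT_k]$ is the derivative of $\mathbb ET_k$ in direction $v$. By Lemma 3(a) and (b), both $\mathbb E[S_vF_L]$ and $\mathbb EF_L^2$ equal $\frac{n\rho^2}2(v^T\Gamma_Lv+o(1))$. Hence

$$
0\le\mathbb E(S_v-F_L)^2=v^T\mathcal Iv-\frac{n\rho^2}2\big(v^T\Gamma_Lv+o(1)\big). \tag{10}
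$$

By Steps 1 and 2, the matrices $2\mathcal I/(n\rho^2)$ are bounded. If $M$ is a limit point, (10) shows that $M-\Gamma_\infty$ is positive semidefinite. Its diagonal is nonpositive, so $M=\Gamma_\infty$.

*Step 4: block sums.* Their score is $\mathbb E[S_v\mid\mathcal B]$, and

$$
\|\mathbb E[S_v\mid\mathcal B]\|_2\le\|F_2\|_2+\|\mathbb E[F_L-F_2\mid\mathcal B]\|_2+\|S_v-F_L\|_2 .
$$

Divide by $(n\rho^2/2)^{1/2}$. The first term tends to $(v^T\Gamma_2v)^{1/2}$. The second tends to zero by Lemma 3(c). By (10), the third tends to $(v^T(\Gamma_\infty-\Gamma_L)v)^{1/2}$, which vanishes as $L\to\infty$. ∎

### 4.5. Proofs of Theorems 1 and 2

*Upper bounds.* We may assume $\rho>0$. Let $y=(\hat T_k/\rho-\tau^k)_{k\le L}$. The criterion (3) is equivariant under scaling. After division by $\rho$, its fitted vector is therefore within $2|y|$ of $(\tau^k)_{k\le L}$. When $|y|\le\tau/4$, the estimate $\hat\tau_L$ is the ratio of the second fitted coordinate to the first. Since also $\hat\tau_L\in[0,1]$, we always have $|\hat\tau_L-\tau|\le C|y|$.

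Lemma 4 gives $\|\hat d-d\|_4=O(n^{-1/2})$, so $\hat d\ge d/2$ except with probability $O(n^{-2})$. On this event,

$$
|\hat T_k-\rho\tau^k|\le C|T_k-\rho\tau^k|+C\rho|\hat d-d| .
$$

Lemma 3(a) now yields

$$
\|\hat\tau_L-\tau\|_4\le C\min\{1,(n\rho^2)^{-1/2}\}. \tag{11}
$$

This proves the upper bound in Theorem 1.

Under (W), $\hat T_k-T_k=o_P(n^{-1/2})$, so $\rho\sqrt{n/2}\;y$ is asymptotically standard normal by Lemma 3(b). Parametrize the fitted vector by $(rt^k)_{k\le L}$. At $(t,r)=(\tau,1)$, the gradient of its $k$th coordinate in $(\log t,\log r)$ is $\tau^k(k,1)^T$. Linearizing the normal equations gives

$$
\log\frac{\hat\tau_L}{\tau}=\Big[\Gamma_L^{-1}\sum_{k\le L}\tau^k\binom k1y_k\Big]_1+o_P\big((n\rho^2)^{-1/2}\big).
$$

Together with (11), this proves Theorem 2(a). The argument is locally uniform in the parameters. Taking $L=2$, and then $L$ arbitrarily large, gives the two upper bounds in Theorem 2(b).

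*Lower bounds.* We use the van Trees inequality [11]. Consider a smooth one-parameter family on a finite sample space, with information $I(\alpha)$ and target $\tau(\alpha)$. For a smooth prior density $\pi$ that vanishes at the ends of its support and has finite information $I_\pi$,

$$
\int\mathbb E_\alpha(\hat\tau-\tau(\alpha))^2\,\pi(\alpha)\,d\alpha\ge\frac{\big(\int\tau'(\alpha)\pi(\alpha)\,d\alpha\big)^2}{\int I(\alpha)\pi(\alpha)\,d\alpha+I_\pi}. \tag{12}
$$

For Theorem 1, take a fixed prior on $\tau\in\mathcal T$ and use $\mathcal I_{11}\le C(1+n\rho^2)$. If $n\delta_n^4$ is bounded along a subsequence, the Bayes risk stays bounded away from zero there. An estimator consistent at every $\tau$, truncated to $[0,1]$, would contradict this by dominated convergence.

For Theorem 2(b), choose $v=(1,v_2)$ to minimize $v^T\Gamma_\infty v$. The minimum is $1/(\Gamma_\infty^{-1})_{11}$. Apply (12) along the path $(\tau e^\alpha,\rho_ne^{v_2\alpha})$, with a prior supported close enough to $\alpha=0$ that the path stays in the given neighborhood. The term $I_\pi$ is negligible because $n\rho_n^2\to\infty$. By Proposition 1, letting $n\to\infty$ and then shrinking the prior gives

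$$
\liminf_n\mathcal R_n(\varepsilon)\ge2\tau^2(\Gamma_\infty^{-1})_{11}=V_\infty .
$$

The same argument with $\mathcal I^{\mathcal B}$ and $\Gamma_2$ gives $\liminf_n\mathcal R_n^{\mathcal B}(\varepsilon)\ge V_2$. ∎

### 4.6. Proof of Theorem 3

The idea is to couple the posterior with the uniform law, in the manner of Marton's transportation argument [17]. Let $\mu_A$ be the law of $c$ given $A$, let $\nu$ be uniform on $\{\pm1\}^n$, and let $\mathbb Q$ be the Erdős–Rényi law with edge probability $p=d/n$. Then

$$
\frac{\mu_A(c)}{\nu(c)}=\frac{\mathbb P(A\mid c)}{\mathbb Q(A)}\cdot\frac{\mathbb Q(A)}{\mathbb P(A)}. \tag{13}
$$

Given $c$, the logarithm of the first factor is a sum of independent terms with total variance $O(n)$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, its mean is at most

$$
\binom n2\frac{\theta^2p}{1-p}=\frac{n\tau^2}2+O(1).
$$

The second factor exceeds $n$ with probability at most $1/n$, by Markov's inequality.

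Fix $\varepsilon>0$ with $\tau^2+4\varepsilon<(1-\delta)^2$. Let $\beta_A$ be the posterior mass of the labelings for which (13) exceeds $\exp\{n(\tau^2/2+\varepsilon)\}$. We have shown that $\mathbb E\beta_A\to0$.

Suppose a set $B$ of labelings has $\mu_A(B)\ge\beta_A+1/n$. Then $\nu(B)\ge n^{-1}\exp\{-n(\tau^2/2+\varepsilon)\}$. Let $M$ be the mean Hamming distance to $B$ under $\nu$. The bounded differences inequality [19] bounds each tail of this distance, at deviation $s$ from $M$, by $e^{-2s^2/n}$. The lower tail gives $\nu(B)\le e^{-2M^2/n}$, so $M\le n(\tau^2/4+\varepsilon)^{1/2}$ for large $n$. Put $r=n(1-\delta)/2$. The upper tail then shows that the $r$-neighborhood $B^r$ has $\nu(B^r)\ge1-1/n$. Hence every set $B$ satisfies

$$
\mu_A(B)\le\nu(B^r)+\beta_A+1/n .
$$

By Strassen's theorem [23], this condition yields a coupling of $c\sim\mu_A$ and $U\sim\nu$ whose Hamming distance exceeds $r$ with probability at most $\beta_A+1/n$. The conditional law of $U$ is $\nu$ for every $A$, so $U$ is independent of $A$.

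Set $e=U$ if the distance is at most $r$, and $e=c$ otherwise. Then (i) holds, and $\mathbb P(e\ne U)\to0$ gives (ii). An estimator consistent under these labelings would be consistent given $(A,U)$, which Theorem 1 with $\delta=0$ rules out. ∎

## 5. Discussion

Below the Kesten–Stigum threshold, the value of an initial labeling for parameter estimation depends on how its errors arise. With independent errors, any overlap much larger than $n^{-1/4}$ suffices, and for vanishing overlap path sums come arbitrarily close to full efficiency. With errors that depend on the graph, a fixed overlap may carry no information about the parameters.

Several questions remain. For fixed $\delta$, Theorem 1 gives the rate but not the constant, and the terms discarded in Lemma 1 need no longer be small. We have bounded the risk of all block-sum estimators from below, but have not analyzed the EM estimates of [1] themselves. We also do not know whether the conclusion on consistency in Theorem 3 persists for $1-\delta\le\tau<1$. Finally, Lemma 1 applies to any number of communities, so extending the lower bounds mainly requires an analogue of Lemma 2.

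## Appendix: Moments of local statistics

Consider the graph (1) with node marks $(c_i,\tilde e_i)$ that are independent, identically distributed and uniformly bounded. Assume the graph is independent of $\tilde e$ given $c$. Call $F_i$ *local* if it is a fixed function of the marked ball of some fixed radius $r$ rooted at $i$, bounded by a constant times a fixed power of the size of that ball.

**Lemma 4.** *For local statistics and every $q\ge2$,*

$$
\|F_1\|_q\le C,\qquad\Big\|\sum_i(F_i-\mathbb EF_i)\Big\|_q\le C\sqrt n,\qquad\mathbb E[F_1F_2]=(\mathbb EF_1)^2+O(1/n).
$$

*Moreover, for fixed $k,l\ge0$,*

$$
\mathbb E\sum_vA^{(k)}_{1v}c_1c_v=(d\theta)^k\prod_{j=1}^k(1-j/n),\qquad\mathbb E\sum_vA^{(k)}_{1v}A^{(l)}_{1v}=d^k1\{k=l\}+O(1/n).
$$

*Proof.* In a graph dominated by an Erdős–Rényi graph of bounded mean degree, the size of a ball is dominated by a fixed number of generations of a branching process. All its moments are therefore bounded, which gives the first claim.

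Generate the edges from independent uniform variables $U_{ij}$, and group the mark of $i$ with $(U_{ij})_{j<i}$. These $n$ groups are independent, and resampling group $i$ changes only the mark and edges of node $i$. The resulting change in $\sum_jF_j$ is bounded by a constant times a power of the size of the radius-$2r$ ball around $i$ in the union of the old and new graphs. So the increments of the Doob martingale are bounded in $L^q$, and Burkholder's inequality gives the second claim. The third follows from the case $q=2$ and exchangeability.

For a fixed path of length $k$ from $1$ to $v$, the product of its edge variables has mean $(d/n)^k$. After multiplication by $c_1c_v$, it has mean $(d\theta/n)^k$. Counting paths gives the first path formula and the contribution of identical paths to the second. Two distinct paths with the same endpoints form a connected graph with at least as many edges as nodes. With node $1$ fixed, such pairs contribute $O(1/n)$. ∎
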